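# Covariance Determinant Estimation Under Signal-Dependent Small-Entropy Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract**—Entropy-based estimators of a covariance determinant tolerate additive contamination of small entropy when it is independent of the signal. This paper asks what can be achieved when the contamination may depend on the signal. The data are $N$ i.i.d. proper Gaussian vectors in $\mathbb C^M$ plus arbitrary shifts whose empirical Shannon entropy is at most $H$. For fixed $H>0$, with $M\to\infty$ and $\log N/\log M\to\infty$, the minimax error of the log-determinant is shown to be asymptotic to $H/\operatorname{erf}(\log N/\sqrt{8M})$. The error therefore has a dimension-free floor $H$, which is reached exactly when $\log N\gg\sqrt M$. The optimum is attained without knowledge of $H$ by an entropy-penalized estimator, for which no efficient algorithm is given. In fixed dimension, the floor $H$ is asymptotically sharp when $N\to\infty$ and then $H\to\infty$. A bound on the collision probability, which suffices under independence, gives no dimension-free guarantee.

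**Index Terms**—Robust estimation, log-determinant, minimax error, entropy transport, soft covering, Information Potential.

## I. INTRODUCTION

Many detectors use a covariance matrix only through its determinant, and the data are often corrupted by interference that is strong but takes few values. De Cabrera, Riba and Vázquez [1] proposed reading the determinant from the Information Potential (IP) $\int f^2$, and extended the method to coherence estimation in [2]. They showed that independent additive contamination multiplies the IP by a factor no smaller than its collision probability. Neither the size of the outliers nor the dimension enters this argument.

Interference with few values need not be independent of the signal. The wrap-around of a converter is a function of its input. The residue of a decision-directed canceller is a difference of constellation points selected by the noise. A reactive jammer listens before it transmits. Does small entropy still protect the determinant in such cases, and how many samples does this protection require?

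Earlier minimax results concern other models. Clean Gaussian data are treated in [3]. For shifts that are independent of the noise and affect fewer than half of the samples, the optimal rate for a scalar variance is given in [4]. Covariance estimation with a bounded fraction of arbitrary outliers is studied in [5]–[7]. An entropy budget is different, since it allows every sample to be moved, by any distance.

Two results on entropy are closer. Tao [8] defined the transport distance between discrete laws as the least entropy of a shift, not necessarily independent, that turns one into the other. He also bounded the distance to the uniform law on a finite group up to constants. Goldfeld *et al.* [9] showed that nonparametric estimation of a Gaussian-smoothed entropy needs a sample size exponential in the dimension. To our knowledge, the minimax problem under a signal-dependent entropy budget has not been studied.

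In this paper that problem is solved, with its exact constant, for a fixed budget, growing dimension and superpolynomial sample size. The main tool is an inequality showing that the entropy of the shifts bounds the average *clipped* increase of the negative log-likelihood, with clipping level close to $\log N$. The Gaussian log-likelihood fluctuates on the scale $\sqrt M$, so the answer depends on $\log N/\sqrt M$. A matching contamination combines a random codebook with isolated outliers.

## II. SMALL-ENTROPY CONTAMINATION

Logarithms are natural, $L=\log N$, and $|\Sigma|$ is the determinant. The density of $\mathcal{CN}(0,\Sigma)$ is $f_\Sigma$, abbreviated to $f_a$ when $\Sigma=a\mathbf I$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

If the distinct values of a sequence $\mathbf y=(y_1,\dots,y_N)$ have relative frequencies $p_k$, its empirical entropy is $\operatorname{Ent}(\mathbf y)=\sum_kp_k\log(1/p_k)$. Two elementary properties will be used:

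$$\operatorname{Ent}(\mathbf y-\mathbf z)\le \operatorname{Ent}(\mathbf y)+\operatorname{Ent}(\mathbf z),\tag{1}$$

$$\operatorname{Ent}(\mathbf y)\le p(1+L)\quad\text{if a fraction } p \text{ of the } y_i \text{ is nonzero.}\tag{2}$$

Let $x_1,\dots,x_N$ be i.i.d. $\mathcal{CN}(0,\Sigma)$ in $\mathbb C^M$, with $\Sigma\succ0$ unknown. The observations are

$$v_i=x_i+y_i,\qquad \operatorname{Ent}(\mathbf y)\le H,\tag{3}$$

where $\mathbf y$ is any measurable, possibly randomized, function of $\mathbf x$ and $\Sigma$. An unknown mean is included, since a common shift does not change the entropy.

The *minimax error* $R=R(M,N,H)$ is the infimum of the $r$ for which some estimator $T(\mathbf v)$ satisfies

$$P\big(\big|T-\log|\Sigma|\big|>r\big)\le 1/3$$

for every $\Sigma$ and every contamination (3). Any constant in $(0,1/2)$ could replace $1/3$.

A standard entropy inequality suggests what to expect. Let $h$ denote differential entropy. For a discrete $y$, however it depends on $x$,

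$$h(x+y)\le h(x+y\mid y)+\mathsf H(y)=h(x\mid y)+\mathsf H(y)\le h(x)+\mathsf H(y),\tag{4}$$

where $\mathsf H$ is the Shannon entropy. The same holds with $x$ and $x+y$ exchanged. Let $\hat p_{\mathbf v}=N^{-1}\sum_if_W(\cdot-v_i)$ be the Parzen estimate with bandwidth $W>0$. Applying (4) to a uniformly chosen sample plus kernel noise gives

$$|h(\hat p_{\mathbf v})-h(\hat p_{\mathbf x})|\le H.$$

For fixed $M$, $W$ and $\Sigma$, the clean value $h(\hat p_{\mathbf x})$ converges in mean to $\log|\pi e(\Sigma+W\mathbf I)|$ [9]. With a small bandwidth and unlimited data, the error is thus at most about $H$. However, $h(\hat p_{\mathbf x})\le L+M\log(\pi eW)$. For $\Sigma=\mathbf I$, the limit cannot be approached until $L$ is about $M\log(1+1/W)$. The estimator of the next section needs only $L\gg\sqrt M$.

## III. COVARIANCE DETERMINANT ESTIMATION

Define

$$\eta=\frac1{ML^2},\quad \rho=\frac{60M^3L^3}{N},\quad \xi=\frac7{ML},\quad b=\log\frac\eta\rho=L-\log(60M^4L^5).$$

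Throughout this section, $N\ge3$ and $b\ge1$.

A sequence $\mathbf u\in(\mathbb C^M)^N$, with empirical distribution $P_{\mathbf u}$, is called *$\Sigma$-typical* if

$$P_{\mathbf u}(q>0)\le(1+\eta)\int_{q>0}f_\Sigma+\rho\tag{5}$$

for every real polynomial $q$ of degree at most two on $\mathbb C^M=\mathbb R^{2M}$. Applying (5) to $q+1/k$ and letting $k\to\infty$ gives the same bound for the sets $\{q\ge0\}$.

**Lemma 1** (Appendix VII-1). *The clean sequence $\mathbf x$ is $\Sigma$-typical with probability at least $1-1/N$.*

Let $\ell_\Sigma=-\log f_\Sigma$. Under $f_\Sigma$ it is distributed as $S+\log|\pi\Sigma|$, where $S\sim\mathrm{Gamma}(M,1)$ has mean and variance $M$. Put

$$G(\Delta)=\int_{-\Delta/2}^{\Delta/2}P(|S-M+t|\le b/2)\,dt .$$

**Lemma 2** (Appendix VII-2). *If $\mathbf u$ is $\Sigma$-typical and $\mathbf u'$ is $\Sigma'$-typical, then*

$$\frac1N\sum_i\min\big\{(\ell_{\Sigma'}(u_i')-\ell_\Sigma(u_i))_+,\,b\big\}\le\operatorname{Ent}(\mathbf u'-\mathbf u)+3\eta,\tag{6}$$

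$$G\big(\big|\log|\Sigma'|-\log|\Sigma|\big|\big)\le \operatorname{Ent}(\mathbf u'-\mathbf u)+\xi.\tag{7}$$

The step from (6) to (7) applies Huber's clipping function [10] to the log-likelihood. The two covariance matrices enter (7) only through their determinants.

To build the estimator, set

$$t_*=\frac{\max\{\sqrt M,b\}}{\sqrt b},\qquad \beta_*=\min_{|t|\le t_*}P(|S-M+t|\le b/2),\qquad H_*=t_*\beta_*.$$

Here $\beta_*>0$, because $t_*<M+b/2$. Call a pair $(\Sigma',\mathbf z)$ *admissible* if $\mathbf v-\mathbf z$ is $\Sigma'$-typical and $\operatorname{Ent}(\mathbf z)\le H_*$. The determinant is estimated as $e^{\hat T}$, where

$$\hat T=\inf_{(\Sigma',\mathbf z)\ \text{admissible}}\Big\{\log|\Sigma'|+\frac{\operatorname{Ent}(\mathbf z)}{\beta_*}\Big\},\tag{8}$$

and $\hat T=0$ if the infimum is not finite. Typicality is a closed condition and $\operatorname{Ent}$ is lower semicontinuous, so $\hat T$ is Borel measurable.

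The estimator seeks the cheapest description of the data as Gaussian noise plus shifts, and it does not use $H$. It draws on the minimum-distance and minimum-complexity principles [11], [12], and on the use of deterministic conditions on the clean sample [6], [13].

**Theorem 1.** *If $N\ge3$, $b\ge1$ and $H+\xi<H_*$, then for every $\Sigma$ and every contamination (3), with probability at least $1-1/N$,*

$$\big|\hat T-\log|\Sigma|\big|\le (H+\xi)/\beta_*.$$

*Proof.* Suppose that $\mathbf x$ is $\Sigma$-typical. Then $(\Sigma,\mathbf y)$ is admissible, so the infimum in (8) is at most $\log|\Sigma|+H/\beta_*$.

Let $(\Sigma',\mathbf z)$ be any admissible pair, and put $\Delta=\log|\Sigma|-\log|\Sigma'|$. If $\Delta>0$, apply (7) to $\mathbf x$ and $\mathbf v-\mathbf z$, and use (1):

$$\beta_*\min\{\Delta,2t_*\}\le G(\Delta)\le H+\operatorname{Ent}(\mathbf z)+\xi<2t_*\beta_*.$$

Hence $\beta_*\Delta\le H+\operatorname{Ent}(\mathbf z)+\xi$, which also holds if $\Delta\le0$. Every value in (8) is therefore at least $\log|\Sigma|-(H+\xi)/\beta_*$. ∎

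## IV. PERFORMANCE ANALYSIS

### A. Asymptotic minimax error

Let $\beta(\lambda)=2\Phi(\lambda/2)-1=\operatorname{erf}(\lambda/\sqrt8)$, with $\beta(\infty)=1$.

**Theorem 2.** *Fix $H>0$.*

*(a) If $M\to\infty$ and $\log N/\log M\to\infty$, then*

$$\boxed{\,R(M,N,H)=(1+o(1))\,\frac{H}{\beta(\log N/\sqrt M)}\,}\tag{9}$$

*and $\hat T$ attains this error with probability tending to one.*

*(b) The lower bound in (9) holds whenever $M,N\to\infty$. If also $N\ge M^5$, the upper bound holds with $5+o(1)$ in place of $1+o(1)$.*

*(c) For fixed $M\ge1$, $\limsup_{N\to\infty}R\le H$. If $H$ exceeds a constant depending only on $M$, then also $\liminf_{N\to\infty}R\ge H-3H^{2/3}$.*

*All lower bounds hold even if $\Sigma$ is known to be a multiple of the identity.*

In particular, as $M,N\to\infty$, the error stays bounded if and only if $\log N/\sqrt M$ stays bounded away from zero. It tends to $H$ if and only if $\log N/\sqrt M\to\infty$.

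The upper bounds follow from Theorem 1. Whenever $b\to\infty$, one has (Appendix VII-3)

$$\beta_*=(1+o(1))\,\beta(b/\sqrt M),\qquad H_*\to\infty.\tag{10}$$

By concavity, $\beta(b/\sqrt M)\ge(b/L)\,\beta(L/\sqrt M)$. In (a) and (c), $b/L\to1$, while $N\ge M^5$ gives $b/L\ge1/5-o(1)$. In all cases $\xi\to0$. The lower bounds are proved next.

### B. Least favourable contamination

For $\Delta>0$ let $a=e^{\Delta/M}$. Given a coupling of $x\sim f_1$ and $x'\sim f_a$, let $\mathbf y$ consist of $N$ independent copies of $x'-x$. Define $C_N(\Delta)$ as the infimum of $E[\operatorname{Ent}(\mathbf y)]$ over all couplings.

**Lemma 3** (Appendix VII-4). *Let $N\to\infty$, with $M$ and $\Delta$ allowed to vary and $H$ fixed. If $\limsup C_N(\Delta)<H$, then eventually $R\ge\Delta$.*

The coupling used here has two parts. A portion $g\le f_1$ of the density receives a codeword from a finite codebook that imitates $\mathcal{CN}(0,s\mathbf I)$. The remaining discrepancy is repaired either by isolated outliers or by a countable family of shifts.

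**Lemma 4** (Appendices VII-5 to VII-7). *Let $0\le g\le f_1$ and $\varepsilon=\int g$. Let $s>0$ satisfy $J:=M\log(1+s)\ge1$, and put*

$$m=\tfrac12\big\|f_a-f_1-(g*f_s-g)\big\|_1+2e^{-J^{1/3}/8}.$$

*Then*

$$C_N(\Delta)\le 2\sqrt\varepsilon+2\sqrt m+\varepsilon\,(J+2J^{2/3}+1)+m\min\Big\{L,\ (M+2)\log\frac{8e^2a}{m}\Big\}.\tag{11}$$

*With the second entry of the minimum, the right-hand side also bounds $\mathsf H(x'-x)$ for some coupling with countably valued difference.*

Suppose that $M,N\to\infty$ and $L/\sqrt M\to\lambda\in[0,\infty]$. For $0<\lambda<\infty$, take $g$ proportional to $\chi(\zeta)f_1$, where $\zeta=(\|x\|^2-M)/\sqrt M$ and $\chi$ is a smooth window. For fixed $\Delta$, the bound (11) then becomes, in the limit,

$$\Delta\Big[\int\chi\varphi+\frac\lambda2\int\big|\big((1-\chi)\varphi\big)'\big|\Big].\tag{12}$$

The first term pays for the codewords and the second for the outliers. For the window

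$$\chi_*=\big(1-\varphi(\lambda/2)/\varphi\big)_+\tag{13}$$

one has $(1-\chi_*)\varphi=\min\{\varphi,\varphi(\lambda/2)\}$. The two terms in the bracket are then $\beta(\lambda)-\lambda\varphi(\lambda/2)$ and $\lambda\varphi(\lambda/2)$, and their sum is $\beta(\lambda)$.

Appendix VII-8 proves (12) and treats $\lambda=0$, $\lambda=\infty$ and fixed $M$. This completes the proof of Theorem 2.

The case $\lambda=\infty$, together with (4), also evaluates Tao's distance when countably valued shifts are allowed. For fixed $\Delta>0$, the least entropy of a shift turning $\mathcal{CN}(0,\mathbf I)$ into $\mathcal{CN}(0,e^{\Delta/M}\mathbf I)$ tends to $\Delta$ as $M\to\infty$.

### C. Breakdown

If the budget grows with $N$, estimation breaks down at half of the largest possible entropy.

**Proposition 1** (Appendix VII-9). *Fix $0<\gamma<1/2$ and let $\log N/\log(2M)\to\infty$. Eventually, $R<\infty$ if $H\le(\frac12-\gamma)\log N$, and $R=\infty$ if $H\ge(\frac12+\gamma)\log N$.*

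### D. Collision probability and the Information Potential

The Shannon entropy in (3) cannot be replaced by the second-order entropy used in [1].

**Proposition 2** (Appendix VII-9). *Replace the budget in (3) by $\sum_kp_k^2\ge c$, with $c\in(0,1)$ fixed. As $M,N\to\infty$, the minimax error is at least $\big(2\Phi^{-1}(1-\sqrt c/2)-o(1)\big)\sqrt M$.*

The IP estimator itself also needs the independence assumed in [1]. For $M=1$, the iteration of [1] is

$$W=\frac{15\hat\Sigma}{N},\qquad \hat\Sigma\leftarrow\Big(\frac1{\hat U}-1\Big)\frac W2,$$

where $\hat U$ is the average of $e^{-|v_i-v_j|^2/W}$ over pairs $i<j$. For $N\ge16$, move $k=\lceil4\sqrt N\rceil$ samples to a common point. By (2), this costs entropy $O(L/\sqrt N)$. For every bandwidth,

$$\hat U\ge\frac{k(k-1)}{N(N-1)}\ge\frac{15}{N}.$$

Each iteration then at least halves $\hat\Sigma$, so the iterates tend to zero.

## V. NUMERICAL VALUES

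The table evaluates the limit in (9). It also gives the share $\lambda\varphi(\lambda/2)/\beta(\lambda)$ of the budget that the contamination (13) spends on isolated outliers.

| $\lambda=\lim\log N/\sqrt M$ | 0.5 | 1 | 2 | 4 | 6 |
|---|---|---|---|---|---|
| $\lim R/H$ | 5.07 | 2.61 | 1.46 | 1.05 | 1.003 |
| Share spent on outliers | 0.98 | 0.92 | 0.71 | 0.23 | 0.03 |

These are limiting values, not simulations. Theorem 1 approaches them slowly, because $b$ falls short of $L$ by $\log(60M^4L^5)$.

## VI. CONCLUSIONS

Small Shannon entropy protects a Gaussian covariance determinant even when the contamination is chosen after seeing the data. For a fixed budget, growing dimension and superpolynomial sample size, the best error is given by (9). The dimension-free floor is reached once $\log N\gg\sqrt M$.

Three questions remain open: the exact constant when $N$ is polynomial in $M$, the exact floor when both $M$ and $H$ are fixed, and whether (9) can be attained in time polynomial in $N$.

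## VII. APPENDICES

### 1) Proof of Lemma 1

The polynomials in (5) form a space of dimension $(M+1)(2M+1)\le6M^2$. The sets $\{q>0\}$ therefore have Vapnik–Chervonenkis dimension at most $6M^2$. They cut out at most $\mathcal S=(2N+1)^{6M^2}$ subsets of any $2N$ points.

The relative deviation inequality [14, Thm. 5.1] states that, with probability at least $1-\alpha$, every set $A$ in such a class satisfies

$$P_{\mathbf x}(A)-P(A)\le\sqrt{\kappa P_{\mathbf x}(A)},\qquad \kappa=\frac4N\Big(\log\mathcal S+\log\frac4\alpha\Big).$$

For $\alpha=1/N$ and $N\ge3$, we have $\kappa\le60M^2L/N=\eta\rho$. Moreover,

$$\sqrt{\kappa P_{\mathbf x}(A)}\le\frac{\eta}{1+\eta}P_{\mathbf x}(A)+\frac{\kappa(1+\eta)}{4\eta}.$$

Thus $P_{\mathbf x}(A)\le(1+\eta)P(A)+\rho(1+\eta)^2/4$. Since $\eta\le1$, this gives (5). ∎

### 2) Proof of Lemma 2

Fix a value $z$ of $\mathbf u'-\mathbf u$, taken on a set $\mathcal G$ of $pN$ indices. The polynomial $q(x)=\ell_{\Sigma'}(x+z)-\ell_\Sigma(x)$ has degree at most two, and

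$$e^{q(x)}f_{\Sigma'}(x+z)=f_\Sigma(x).\tag{14}$$

For $i\in\mathcal G$, the $i$-th term of (6) is $d_i=\min\{q(u_i)_+,b\}$, and $u_i=u_i'-z$. Therefore

$$e^{d_i}=\mathbf 1\{q(u_i)\le0\}+\mathbf 1\{q(u_i'-z)>0\}+\int_0^be^t\,\mathbf 1\{q(u_i'-z)>t\}\,dt.$$

Sum over $\mathcal G$, and extend the sums on the right to all indices. Use the typicality of $\mathbf u$ in the first term and that of $\mathbf u'$ in the others:

$$\frac1N\sum_{i\in\mathcal G}e^{d_i}\le(1+\eta)\Big[\int_{q\le0}f_\Sigma+\int_{q>0}e^{\min\{q(x),b\}}f_{\Sigma'}(x+z)\,dx\Big]+\rho(1+e^b).$$

The bracket is at most one by (14), and $\rho\le\rho e^b=\eta$. The right-hand side is thus at most $1+3\eta$. By Jensen's inequality,

$$\frac1N\sum_{i\in\mathcal G}d_i\le p\log\frac{1+3\eta}{p}.$$

Summing over the values $z$ proves (6).

For (7), assume by symmetry that $\Delta=\log|\Sigma'|-\log|\Sigma|\ge0$. Let $c=M+\frac12(\log|\pi\Sigma|+\log|\pi\Sigma'|)$, and let $\psi$ clip its argument to $[-b/2,b/2]$. Then

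$$\psi(t-c)=-\frac b2+\int_{c-b/2}^{c+b/2}\mathbf 1\{t>\tau\}\,d\tau=\frac b2-\int_{c-b/2}^{c+b/2}\mathbf 1\{t\le\tau\}\,d\tau.$$

Apply (5) to the sets $\{\ell_\Sigma>\tau\}$ and $\{\ell_{\Sigma'}\le\tau\}$ to obtain

$$\frac1N\sum_i\psi(\ell_\Sigma(u_i)-c)\le E\,\psi(S-M-\Delta/2)+b(\eta+\rho),$$

$$\frac1N\sum_i\psi(\ell_{\Sigma'}(u'_i)-c)\ge E\,\psi(S-M+\Delta/2)-b(\eta+\rho).$$

The two expectations differ by $G(\Delta)$. Since $\psi(t')-\psi(t)\le\min\{(t'-t)_+,b\}$, inequality (6) gives

$$G(\Delta)\le\operatorname{Ent}(\mathbf u'-\mathbf u)+3\eta+4b\eta.$$

Finally, $3\eta+4b\eta\le7L\eta=\xi$. ∎

### 3) Proof of (10)

It suffices to consider subsequences along which $b/\sqrt M$ converges in $[0,\infty]$.

If the limit is infinite, then eventually $t_*=\sqrt b=o(b)$. Chebyshev's inequality gives $\beta_*\to1$, so $H_*\to\infty$.

If the limit is finite, then $M\to\infty$ and $\sqrt{M/b}\le t_*=o(\sqrt M)$. By Stirling's formula, the density of $(S-M)/\sqrt M$ converges to $\varphi$ uniformly on compact sets. Hence $\beta_*/\beta(b/\sqrt M)\to1$. In particular $\beta_*$ is at least a positive constant times $b/\sqrt M$, so $H_*$ is at least a positive constant times $\sqrt b$. ∎

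### 4) Proof of Lemma 3

Choose couplings with $\limsup E[\operatorname{Ent}(\mathbf y)]<H$. Changing one $y_i$ changes $\operatorname{Ent}(\mathbf y)$ by at most $2(1+L)/N$. As in [15], the Efron–Stein inequality bounds its variance by $O(L^2/N)$. Thus $\operatorname{Ent}(\mathbf y)\le H$ with probability $1-o(1)$.

When $\Sigma=a\mathbf I$, apply the coupling backwards to each sample. When $\Sigma=a^{-1}\mathbf I$, apply it forwards, scaled by $a^{-1/2}$. Negation and scaling preserve $\operatorname{Ent}$, and in both cases the output is i.i.d. $f_1$. If the budget is exceeded, use $\mathbf y=0$ instead.

The two laws of $\mathbf v$ are then within $o(1)$ in total variation, while the log-determinants are $\pm\Delta$. For $r<\Delta$, the events $|T-\Delta|\le r$ and $|T+\Delta|\le r$ are disjoint. Under one of the two hypotheses, the success probability is therefore at most $1/2+o(1)$. ∎

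### 5) A finite codebook

This step is the soft-covering argument of [16]–[18]. Let $t=J^{2/3}$ and $K=\lceil e^{J+2t}\rceil$. We show that some uniform law $\mu$ on points $z_1,\dots,z_K$ satisfies

$$\|g*\mu-g*f_s\|_1\le3e^{-J^{1/3}/8}.\tag{15}$$

Draw the $z_k$ independently from $f_s$. Put $\iota(x',z)=\log[f_1(x'-z)/f_{1+s}(x')]$. Split $g(x'-z)$ into $A(x',z)=g(x'-z)\mathbf 1\{\iota\le J+t\}$ and a remainder.

Since $g\le f_1$, we have $A\le e^{J+t}f_{1+s}(x')$ and $E_zA\le f_{1+s}(x')$. The average of $A$ over the codebook thus has standard deviation at most $e^{-t/2}f_{1+s}(x')$. Bounding the remainder by the triangle inequality,

$$E\|g*\mu-g*f_s\|_1\le e^{-t/2}+2P\big(\iota(x+z,z)>J+t\big),$$

where $x\sim f_1$ and $z\sim f_s$ are independent.

Now $\iota(x+z,z)-J=\|x+z\|^2/(1+s)-\|x\|^2$. Each coordinate contributes a Hermitian form in two independent standard complex Gaussians, with eigenvalues $\pm\sqrt{s/(1+s)}$. For $0\le\theta\le1/2$, it follows that

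$$Ee^{\theta(\iota-J)}=\Big(1-\frac{\theta^2s}{1+s}\Big)^{-M}\le e^{2\theta^2J},$$

using $s/(1+s)\le\log(1+s)$. The choice $\theta=t/(4J)$ bounds the probability by $e^{-J^{1/3}/8}$. Also $e^{-t/2}\le e^{-J^{1/3}/8}$, so some codebook satisfies (15). ∎

### 6) Exact matching of the residuals

Let $0\le r\le f_1$ and $0\le r'\le f_a$ have equal mass $m_0>0$. We couple them by countably many shifts whose masses $p_k$ satisfy

$$\sum_kp_k\log\frac1{p_k}\le(M+2)\,m_0\log\frac{8e^2a}{m_0}.\tag{16}$$

The construction is greedy, in the spirit of [8, Sec. 4] and [19].

Let $d^2=2aM/m_0$. By Markov's inequality, each of $r$ and $r'$ has mass at least $m_0/2$ in the ball of radius $d$. Both are bounded by $\pi^{-M}$, so

$$\int_{\|z\|\le2d}\int\min\{r(x),r'(x+z)\}\,dx\,dz\ge\pi^M\int_{\|z\|\le2d}\int r(x)r'(x+z)\,dx\,dz\ge\frac{\pi^Mm_0^2}{4}.$$

The ball of radius $2d$ has volume $\pi^M(4d^2)^M/M!\le\pi^M(8ea/m_0)^M$. Some shift $z$ therefore has overlap

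$$p_1:=\int\min\{r(x),r'(x+z)\}\,dx\ge\omega(m_0),\qquad \omega(u):=\Big(\frac{u}{8ea}\Big)^{M+2}.$$

Transport this overlap by $z$, subtract it from both residuals, and repeat. The remaining masses satisfy $m_k=m_{k-1}-p_k$ with $p_k\ge\omega(m_{k-1})$. Hence they reach zero or tend to zero. Since $\omega$ is increasing,

$$\sum_kp_k\log\frac1{p_k}\le\sum_k(m_{k-1}-m_k)\log\frac1{\omega(m_{k-1})}\le\int_0^{m_0}\log\frac1{\omega(u)}\,du.$$

The integral equals the right-hand side of (16). ∎

### 7) Proof of Lemma 4

Draw $x\sim f_1$ and, with probability $g(x)/f_1(x)$, add an independent codeword from $\mu$. The result $\tilde x$ has density $p=f_1-g+g*\mu$. By (15), $m_0:=\frac12\|p-f_a\|_1\le m$.

Accept $\tilde x$ with probability $\min\{1,f_a(\tilde x)/p(\tilde x)\}$. The rejected inputs have a density $r\le f_1$, and the missing output density is $r'=(f_a-p)_+\le f_a$. Both have mass $m_0$. Matching them as in Appendix VII-6 completes a coupling of $f_1$ and $f_a$ with countably valued difference.

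Following the splitting argument of [8, Lemma 4.2], label each sample as *unmoved*, *codeword* or *residual*. The last two labels have probabilities at most $\varepsilon$ and $m$. An event of probability $u$ has binary entropy at most $2\sqrt u$, so the label has entropy at most $2\sqrt\varepsilon+2\sqrt m$.

The entropy of the shifts is at most that of the labels plus the weighted entropies within the three classes. This holds for both $\mathsf H$ and $\operatorname{Ent}$. By concavity, an expected empirical entropy is at most the true one. The classes contribute as follows.

- The unmoved class contributes nothing.
- The codeword class contributes at most $\varepsilon\log K\le\varepsilon(J+2J^{2/3}+1)$.
- The residual class contributes at most (16). Its contribution to $E[\operatorname{Ent}(\mathbf y)]$ is also at most $m_0L$, because it contains at most $N$ samples.

Finally, $m_0\le m\le3$ and $u\log(8e^2a/u)$ is increasing on $(0,3]$. This proves both claims. ∎

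### 8) Lower bounds in Theorem 2

Let $M,N\to\infty$. By passing to subsequences, assume that $L/\sqrt M\to\lambda\in[0,\infty]$. Fix $0<\theta<1$. Put $\Delta=\theta H/\beta(\lambda)$ if $\lambda>0$, and $\Delta=\theta H/\beta(L/\sqrt M)$ if $\lambda=0$. By Lemma 3, it suffices to prove $\limsup C_N(\Delta)\le\theta H$ and then let $\theta\to1$.

Set $\delta=a-1\sim\Delta/M$ and $s=M^{-4/5}$. Then $J\sim M^{1/5}$, and the exponential term in $m$ is smaller than any power of $1/M$.

Under $f_c$, the variable $S=\|x\|^2/c$ is $\mathrm{Gamma}(M,1)$. The first three derivatives of $\log f_c$ in $c$ are $(S-M)/c$, $(M-2S)/c^2$ and $(6S-2M)/c^3$. Hence, uniformly for $c\in[1/2,2]$,

$$\|\partial_c^2f_c\|_1=O(M),\qquad\|\partial_c^3f_c\|_1=O(M^{3/2}).\tag{17}$$

In particular, with the remainder measured in $L^1$,

$$f_a-f_1=\delta\sqrt M\,\zeta f_1+O(\delta^2M).\tag{18}$$

Under $f_1$, $\zeta$ has mean zero and unit variance and is asymptotically normal. Expectations of continuous functions of $\zeta$ with at most linear growth therefore converge to their Gaussian values.

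*Case $\lambda=0$.* Take $g=0$. Since $\beta(u)\sim\varphi(0)u$ as $u\to0$, we have $\delta\sqrt M=O(1/L)\to0$. By (18), $m\sim\varphi(0)\Delta/\sqrt M$. Thus $m\to0$ and $mL\to\theta H$, and (11) gives the claim.

*Case $0<\lambda<\infty$.* Fix a smooth, compactly supported $\chi:\mathbb R\to[0,1]$, and take $g=(\delta/s)\chi(\zeta)f_1$. Since $\delta/s\to0$, eventually $g\le f_1$. Also $\varepsilon\to0$ and $\varepsilon J\to\Delta\int\chi\varphi$.

Convolution with $f_s$ is the heat semigroup with generator $\mathcal A=\nabla^2/4$. On a function $F(r)$ of $r=\|x\|^2$, the generator acts as $rF''+MF'$. Therefore

$$\mathcal A(\chi(\zeta)f_1)=\Big[\sqrt M(\zeta\chi-\chi')-2\zeta\chi'+\Big(1+\frac\zeta{\sqrt M}\Big)\chi''\Big]f_1.$$

The bracket is $\sqrt M$ times a function of $\zeta$ with fixed compact support and derivatives bounded uniformly in $M$. Applying the formula again gives $\|\mathcal A^2(\chi(\zeta)f_1)\|_1=O(M)$. The semigroup contracts $L^1$, so Taylor's formula yields

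$$g*f_s-g=\delta\sqrt M(\zeta\chi-\chi')f_1+O(\delta+\delta sM).$$

The remainder is $o(\delta\sqrt M)$. Together with (18), this gives

$$m=\frac{\delta\sqrt M}{2}\Big(E\big|(1-\chi(\zeta))\zeta+\chi'(\zeta)\big|+o(1)\Big).$$

The expectation tends to $\int|((1-\chi)\varphi)'|$, and $\delta\sqrt M L\to\lambda\Delta$. By (11), $\limsup C_N(\Delta)$ is at most (12).

The window (13) is Lipschitz and compactly supported. Its mollifications take values in $[0,1]$ and converge to it in $L^1$, together with their first derivatives. Hence $\limsup C_N(\Delta)\le\Delta\beta(\lambda)=\theta H$.

*Case $\lambda=\infty$.* Here $L$ can be arbitrarily large, so the second entry of the minimum in (11) is needed. Let $c=(1+a-s)/2$ and $g=\min\{(\delta/s)f_c,f_1\}$. Using $(u-1)_+\le u^6$ and $M(1-c)^2\to0$,

$$\Big\|g-\frac\delta sf_c\Big\|_1\le\Big(\frac\delta s\Big)^6\int\frac{f_c^6}{f_1^5}=\Big(\frac\delta s\Big)^6\big[c^5(6-5c)\big]^{-M}=O(M^{-6/5}).$$

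The intervals $[1,a]$ and $[c,c+s]$ have the same midpoint. Expanding about it and using (17),

$$\Big\|f_a-f_1-\frac\delta s(f_{c+s}-f_c)\Big\|_1=O(\delta s^2M^{3/2})=O(M^{-11/10}).$$

Thus $m=O(M^{-11/10})$, and the last term of (11) is $O(M^{-1/10}\log M)$. Also $\varepsilon\le\delta/s\to0$ and $\varepsilon J\le\delta M\to\Delta$. It follows that $C_N(\Delta)\le\Delta+o(1)=\theta H+o(1)$, uniformly in $N$. The same bound holds for $\mathsf H(x'-x)$.

*Fixed $M$.* Take $g=f_1$ and $s=a-1$, so that $J=\Delta$ and $m=2e^{-\Delta^{1/3}/8}$. For $\Delta$ larger than a constant depending on $M$, (11) gives $C_N(\Delta)\le\Delta+2\Delta^{2/3}+4$ for every $N$. With $\Delta=H-3H^{2/3}$ and $H$ large, this is less than $H$. Lemma 3 proves the lower bound in (c). ∎

### 9) Proofs of Propositions 1 and 2

Suppose that $H\le(\frac12-\gamma)L$. Estimate $\log|\Sigma|$ by the infimum of $\log|\Sigma'|$ over the pairs with $\mathbf v-\mathbf z$ $\Sigma'$-typical and $\operatorname{Ent}(\mathbf z)\le H$. If $\mathbf x$ is typical, the true pair qualifies. By (7), every qualifying pair has an error $\Delta$ with $G(|\Delta|)\le2H+\xi$. Eventually $2H+\xi<b=\lim_{\Delta\to\infty}G(\Delta)$. The error therefore has a finite bound that does not depend on $\Sigma$.

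Suppose instead that $H\ge(\frac12+\gamma)L$. Under either of the hypotheses $f_1$ and $f_a$, replace each sample, with probability $1/2$, by an independent draw from the other law. Both outputs are i.i.d. $(f_1+f_a)/2$. By (2), the budget is met with probability $1-o(1)$, uniformly in $a$. Since $a$ is arbitrary, the two-point argument of Appendix VII-4 gives $R=\infty$. This proves Proposition 1.

For Proposition 2, take $\Delta=\theta\sqrt M$ with $0<\theta<2\Phi^{-1}(1-\sqrt c/2)$. Under $f_1$, we have $\log(f_a/f_1)=\theta\zeta-\theta^2/2+o_P(1)$. Hence

$$\int\min\{f_1,f_a\}\to2\Phi(-\theta/2)>\sqrt c.$$

With probability $1-o(1)$, a maximal coupling leaves more than a fraction $\sqrt c$ of the samples unmoved, and then $\sum_kp_k^2\ge c$. The argument of Appendix VII-4 gives an error of at least $\Delta$. ∎
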